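# Moment phases in deconvolution with arbitrary error distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** In deconvolution, a density must be estimated from observations with additive error. We ask what such data reveal when the error may be much larger than the signal. The density lives on a known interval and has bounded roughness. The errors have scale $\sigma$, their distribution ranges over an arbitrary family, and the $n$ observations come with $n$ pure errors. We show that for most pairs $(\sigma,n)$ the data are worth the first $k$ moments of the density, for some $k$, and no more. Precisely, for each $\varepsilon>0$, at all but $O(T\log T)$ of the $T^2$ pairs $(2^a,2^b)$ with $1\le a,b\le T$, the minimax risk is within $\varepsilon$ of the risk $\rho_k$ of an oracle who is told $k$ moments. Neither the levels $\rho_k$ nor the implied constant depends on the errors.

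For a known error distribution and a density that is positive inside the interval, we also identify what the penalised MLE estimates. If its penalty parameter $\lambda$ is large enough and $(\sigma,n/\lambda)$ is in a phase with exactly $k$ available moments, it is close to the smoothest density with those moments.

## 1 Introduction

Many quantities can only be measured with error. In the additive model we record $Y=X+\sigma E$ and want the density $f$ of $X$. The distribution of the error is either known or learned from a sample of pure errors.

The classical theory fixes $\sigma$ and lets the sample size grow. The rate of convergence is then governed by the characteristic function of the error. See Fan (1991) for known errors, and Neumann (1997) and Johannes (2009) for a pure error sample. Meister (2007) and Belomestny and Goldenshluger (2021) allow the characteristic function to vanish.

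Cai, Gu and Kenney (2021) drew attention to a different regime. Their penalised maximum likelihood estimator (P-MLE) accepts any error distribution. In simulations, its advantage over Fourier methods was greatest for small samples and low signal-noise ratios. Their theorem concerns the density of $Y$. It leaves open what can be learned about $f$ in this regime, and which of the many densities compatible with the data the P-MLE selects.

For normal errors, moments are known to be the key. Distributions that share $k-1$ moments cannot be distinguished with fewer than order $\sigma^{2k}$ observations (Bandeira, Niles-Weed and Rigollet, 2020; Wu and Yang, 2020). Katsevich and Bandeira (2020) showed that maximising the population likelihood matches moments one at a time. These arguments expand the normal density. For Laplace errors, Xiong, Ju and Rao (2026) gave necessary and sufficient conditions, which do not match, for consistency as $\sigma$ grows.

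A general error distribution has no such expansion, and the data need not reveal moments at all. Section 5.2 gives an error for which, over a long range of sample sizes, they reveal $\mathbb Ee^{iX}$ and nothing else.

In this paper we show that such behaviour is always exceptional. For densities of bounded roughness on a known interval, and for any family of errors, the $(\log\sigma,\log n)$ plane divides into moment phases, apart from a set of vanishing proportion. The errors determine where the phases lie, but not the minimax risk within a phase. To our knowledge, no result of this kind was available without assumptions on the errors. We then describe the P-MLE in these phases when the error distribution is known.

Several tools are borrowed. Least favourable priors and estimation by pairwise tests go back to Le Cam and Birgé (see Le Cam, 1986). Our likelihood and entropy bounds follow Wong and Shen (1995) and Ghosal and van der Vaart (2001). Comparing kernels through their dilates is in the spirit of Shapiro (1968). The small steps in Lemma 5 are a form of the hybrid argument used in cryptography.

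Section 2 defines the risks and the estimator, and Section 3 defines the phases. Section 4 states the main theorems, which are proved in the appendix. Section 5 gives examples and Section 6 concludes.

## 2 Deconvolution based on moments and penalised log-likelihood

Let $\mathcal E$ be any non-empty family of probability measures on $\mathbb R$. We observe $n$ pairs
$$Y_i=X_i+\sigma E_i,\qquad e_i=\sigma E_i'.$$
The variables $X_i,E_i,E_i'$ are all independent. The $X_i$ have density $f$, and the $E_i$ and $E_i'$ have a common law $\mu\in\mathcal E$. We write $\mathbb E_{f,\mu}$ for expectation and $\mu_\sigma$ for the law of $\sigma E_i$. Procedures may be randomised and may depend on $\mathcal E$ and $\sigma$. A known error distribution is the case $\mathcal E=\{\mu\}$.

Let $\mathcal D$ be the set of densities in $W^{2,2}(\mathbb R)$ that vanish outside $[-1,1]$, and let $\psi(f)=\int(f'')^2$. These are the boundary conditions and penalty of Cai, Gu and Kenney. The minimum of $\psi$ on $\mathcal D$ is $45/2$, attained at $f_0(x)=\frac{15}{16}(1-x^2)_+^2$. Fix $L>45/2$ and set
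$$\mathcal F=\{f\in\mathcal D:\psi(f)\le L\}.$$
This set is convex, and compact in the uniform norm.

Let $w\ge0$ be a continuous loss on $\mathcal F\times\mathcal F$ with $w(f,f)=0$. Examples are integrated squared error and the $L^1$, uniform and Wasserstein distances. The minimax risk is
$$R(\sigma,n)=\inf_{\tilde f}\ \sup_{f\in\mathcal F,\ \mu\in\mathcal E}\mathbb E_{f,\mu}\,w(f,\tilde f),$$
where estimators take values in $\mathcal F$. For integrated squared error this restriction costs nothing, since we can project onto $\mathcal F$.

Write $m_j(h)=\int x^jh(x)\,dx$ and $|h|_k=\max_{0\le j\le k}|m_j(h)|$. A *$k$-fibre* is a set $\{g\in\mathcal F:|g-f|_k=0\}$ with $f\in\mathcal F$. An oracle who is told the first $k$ moments has minimax risk
$$\rho_k=\sup_{k\text{-fibres }S}V(S),\qquad V(S)=\inf_\alpha\sup_{g\in S}\int w(g,a)\,d\alpha(a),$$
where $\alpha$ ranges over probability measures on $\mathcal F$. Moments determine a density in the compact set $\mathcal F$, so $\rho_k\downarrow0$. For integrated squared error, $V(S)$ is the squared radius of the smallest $L^2$ ball containing $S$.

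For $f\in\mathcal D$, let $f^{[k]}$ be the unique minimiser of $\psi(g)$ over $g\in\mathcal D$ with $|g-f|_k=0$.

When $\mu$ is known, the P-MLE $\hat f$ maximises
$$\sum_{i=1}^n\log(g*\nu)(Y_i)-\lambda\psi(g)$$
over $g\in\mathcal D$. We consider two versions.

- The *plain* version has $\nu=\mu_\sigma$. This is the estimator of Cai, Gu and Kenney.
- The *jittered* version first adds independent $N(0,s^2)$ noise to each $Y_i$, where $s^2=1/(8\log n)$. It uses $\nu=\mu_\sigma*\phi_s$, where $\phi_s$ is the density of this noise.

## 3 Defining the phases

Let $\mathcal P$ be the set of all densities on $[-2,2]$. A test $\varphi$ is a measurable function of the data with values in $[0,1]$. For signal densities $p$ and $q$, set
$$d_{\sigma,n}(p,q)=\sup_\varphi\Big\{\inf_{\mu\in\mathcal E}\mathbb E_{q,\mu}\varphi-\sup_{\mu\in\mathcal E}\mathbb E_{p,\mu}\varphi\Big\}.$$
Let $n_\sigma(p,q)\in[1,\infty]$ be the least $n$ for which $d_{\sigma,n}(p,q)>1/2$.

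Fix an integer $K\ge1$ and a small power $\tau$ of $1/2$. Put $B=\tau^{-4K-4}$. Define $N_0(\sigma)=1$ and, for $1\le k\le K$,
$$N_k(\sigma)=\sup\{n_\sigma(p,q):p,q\in\mathcal P,\ |p-q|_k\ge\tau\}.$$
The *phases* are
$$\Omega_k=\big\{(\sigma,t):\ BN_k(\sigma)\le t\le N_{k+1}(\sigma/\tau^2)/B\big\},\qquad 0\le k<K,$$
together with $\Omega_K=\{(\sigma,t):BN_K(\sigma)\le t\}$, in which at least $K$ moments are available.

The upper limit in $\Omega_k$ is computed at a larger noise level than the lower limit. This is what will exclude information other than moments.

Let $\ell_n=(1+\log n)^3$. We say that $(\sigma,n)$ lies *well inside* $\Omega_k$ if both $(\sigma,n)$ and $(\sigma,n/\ell_n)$ belong to $\Omega_k$.

## 4 Theory

**Theorem 1.** *Fix $L$, $w$ and $\varepsilon>0$. Take $K$ sufficiently large and then $\tau$ sufficiently small, depending only on these. There is a constant $C$ such that the following hold for every family $\mathcal E$.*

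1. *For every $T\ge2$, all but at most $CT\log T$ of the pairs $(\sigma,n)=(2^a,2^b)$, with integers $1\le a,b\le T$, lie well inside one of $\Omega_0,\dots,\Omega_K$.*
2. *Suppose $(\sigma,n)$ lies well inside $\Omega_k$. Then the first $k$ moments can be estimated to within $\varepsilon$ with probability at least $1-\varepsilon$, uniformly over $\mathcal F\times\mathcal E$, and*
$$|R(\sigma,n)-\rho_k|\le\varepsilon .$$
3. *If $\mathcal E$ is a single distribution, the conclusion of part 2 holds throughout $\Omega_k$, and at most $CT$ of the pairs lie outside all phases.*

The error distributions need not have densities or moments, and their characteristic functions may vanish on intervals. The same is true in the next theorem.

**Theorem 2.** *Let $\mathcal E=\{\mu\}$, let $w$ be integrated squared error, and let $\varepsilon>0$. Let $\hat f$ be the plain P-MLE with $\lambda\ge\sqrt n$, or the jittered P-MLE with $\lambda\ge\ell_n$. Suppose $(\sigma,n/\lambda)\in\Omega_k$. Each of the following holds with probability at least $1-2/n$.*

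1. *If $f\in\mathcal F$ and $\tau\le\tau_0(K,L,\varepsilon)$, then $\|\hat f-f\|_2^2\le4\rho_k+\varepsilon$.*
2. *If $k<K$, $f\in\mathcal D$ is positive on $(-1,1)$, and $\tau\le\tau_0(K,f,\varepsilon)$, then $\psi(\hat f-f^{[k]})\le\varepsilon$.*

*The thresholds $\tau_0$ do not depend on $\mu$, $\sigma$, $n$ or $\lambda$.*

The plain case includes the choice $\lambda\asymp n^{7/8}(\log n)^{1/8}$ of Cai, Gu and Kenney. The jittered estimator with $\lambda=\ell_n$ finds the phase of $(\sigma,n)$ itself at every pair well inside a phase. There its squared error is, with high probability, at most four times the minimax risk plus a small tolerance.

The proof of Theorem 1 has four steps.

1. If the first $k+1$ moments are hard to learn at a larger noise level, some pair of densities is hard to distinguish there. Shrinking their difference gives a narrow kernel $\kappa$ that is almost invisible at level $\sigma$.
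2. The pure errors allow us to plant this kernel inside any positive density. Hence $f$ and $f+\kappa*v$ are hard to distinguish.
3. On smooth $v$, convolution with $\kappa$ acts as a differential operator of order at most $k+1$. If the first $k$ moments can be learned, its lower coefficients must be small. Its range then approximates every perturbation that preserves $k$ moments.
4. The same construction limits the growth of $N_k$ in $\sigma$. The widths of the gaps between phases then form a telescoping sum.

## 5 Examples

### 5.1 Tight families and normal errors

**Theorem 3.** *Let $\sigma\to\infty$, with $\mathcal E$ fixed.*

1. *If $\mathcal E$ is tight and $\tau$ is small enough, then $N_k(\sigma)=O(\sigma^{2k})$. For any known $\mu$ and any $f\in\mathcal F$, the plain P-MLE with $\lambda=\sqrt n$ is consistent in $L^2$ whenever $\log n/\log\sigma\to\infty$.*
2. *If $\mathcal E$ is tight and contains $N(0,1)$, and $2k<a<2k+2$, then $R(\sigma,\lfloor\sigma^a\rfloor)\to\rho_k$.*
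3. *Suppose the errors are normal, $f\in\mathcal F$ and $\log n=o(\sigma^2)$. Every kernel estimator $n^{-1}\sum_iG(x-Y_i)$ has mean integrated squared error on $\mathbb R$ at least $\|f\|_2^2-o(1)$, even if $G\in L^2$ depends on $n$, $\sigma$ and $f$.*

So with normal errors and $\log\sigma\ll\log n\ll\sigma^2$, the P-MLE is consistent, while Fourier kernel estimators do no better than the zero function. Such estimators use neither the support nor positivity. Part 3 follows from a classical formula of Watson and Leadbetter (1963).

### 5.2 Exceptional pairs

Suppose $\mu$ is known, and $\mu_\sigma$ is a convolution factor of $\mu_{\sigma'}$ whenever $\sigma<\sigma'$. Normal and Laplace errors have this property. Then $N_k$ is non-decreasing in $\sigma$. By (6) below, at every noise level only a bounded number of sample sizes $2^b$ lie outside the phases.

This fails in general. Let $\sigma=2^T$, and let $\mu$ have density proportional to $e^{-x^2/2}(1+\cos\sigma x)$. The density of $Y$ is within $O(1/\sigma)$ in $L^1$ of
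$$\phi_\sigma(y)\{1+\mathbb E\cos(y-X)\}.$$
There are densities in $\mathcal P$ with equal $\mathbb Ee^{iX}$ and different means. So $N_1(\sigma)\ge c\sigma$ for small $\tau$, and $n<c\sigma$ excludes every $\Omega_k$ with $k\ge1$.

On the other hand, $\mathbb Ee^{iY}=(\frac12+o(1))\mathbb Ee^{iX}$, so $\mathbb Ee^{iX}$ can be estimated from a bounded number of observations. By Proposition 7, this excludes $\Omega_0$ once $n$ exceeds a constant. Thus $T-O(1)$ pairs lie in no phase, and the order $T$ in Theorem 1(3) is exact.

## 6 Conclusion

For densities of bounded roughness on a known interval, with as many pure errors as observations, deconvolution at most noise levels and sample sizes reduces to a truncated moment problem. This holds for every family of errors. With a known error distribution and the conditions of Theorem 2, the P-MLE selects the smoothest solution of that problem.

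Our constants are large, and we have not tracked their dependence on $\varepsilon$. Theorem 2 does not cover the P-MLE with an empirical error distribution. We also do not know whether the plain P-MLE works with a logarithmic penalty for every error distribution, or whether jittering is sometimes necessary.

## Appendix: Proofs

Unless stated otherwise, $C$ and $c$ depend only on $K$, $L$ and $w$, and $\tau$ is small in terms of these. They never depend on $\mathcal E$, $\sigma$ or $n$. Every phase has $t\ge B$, so sample sizes in a phase are large when $\tau$ is small.

### A.1 Preliminary results

#### Tests and priors

**Lemma 1.** *We have $d_{\sigma,n}(p,q)\le2\sqrt{n/n_\sigma(p,q)}$. If $n\ge n_\sigma(p,q)$, some test has both error probabilities at most $\exp\{-n/(16n_\sigma(p,q))\}$, uniformly over $\mathcal E$.*

*Proof.* Let $0<\gamma<d_{\sigma,n}(p,q)$, and take a test with gap greater than $\gamma$. Average it over $r$ independent blocks and compare the average with the midpoint of the gap. By Hoeffding's inequality, both errors are at most $e^{-r\gamma^2/2}$.

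With $r=\lceil3/\gamma^2\rceil\le4/\gamma^2$, the new gap exceeds $1/2$. Hence $n_\sigma\le4n/\gamma^2$, which gives the first claim. For the second, use $\gamma=1/2$ and $\lfloor n/n_\sigma\rfloor$ blocks of size $n_\sigma$. ∎

A *prior* is a positive linear functional $\pi$ on the bounded functions on $\mathcal E$, with $\pi1=1$. Allowing finitely additive priors avoids any assumption on $\mathcal E$. For given $\sigma$ and $n$, put
$$\Delta_\pi(f,g)=\sup_\varphi|\pi\mathbb E_{f,\cdot}\varphi-\pi\mathbb E_{g,\cdot}\varphi|.$$
This satisfies the triangle inequality, and $d_{\sigma,n}\le\Delta_\pi$.

**Lemma 2.** *Given $p,q,\sigma,n$, there are priors $\pi_0,\pi$ such that $|\pi\mathbb E_{q,\cdot}\varphi-\pi_0\mathbb E_{p,\cdot}\varphi|\le d_{\sigma,n}(p,q)$ for every test.*

*Proof.* Write $d=d_{\sigma,n}(p,q)$. The functions $(\mu_0,\mu_1)\mapsto\mathbb E_{q,\mu_1}\varphi-\mathbb E_{p,\mu_0}\varphi$ form a convex subset of $\ell^\infty(\mathcal E^2)$. It is disjoint from the open convex set $\{b:\inf b>d\}$.

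The Hahn–Banach theorem gives a separating functional. It is positive, because the second set is closed under adding non-negative functions. Normalised to have mass one, it is at most $d$ on the first set. Take its two marginals, and replace $\varphi$ by $1-\varphi$ for the other sign. ∎

We use two further facts. The identity $m_j(h*v)=\sum_i\binom ji m_i(h)m_{j-i}(v)$ is triangular. So if $\int v\ne0$,
$$|h|_j\le C_v|h*v|_j,\qquad j\le K. \tag{1}$$
The constant is uniform over densities $v$ on $[-1,1]$.

Next, write $H^2(p,q)=\int(\sqrt p-\sqrt q)^2$. The total variation distance between $N$-fold products is at most $\sqrt N\,H$. So for $\mu\in\mathcal E$ and $p,q\in\mathcal P$,
$$|p-q|_k\ge\tau\quad\Longrightarrow\quad H^2(p*\mu_\sigma,q*\mu_\sigma)\ge\frac1{4N_k(\sigma)}. \tag{2}$$

#### Entropy and likelihood

**Lemma 3.** *Let $n$ be large.*

*(a) There are at most $\exp(C\log^2n)$ non-negative functions, each with integral at most $1+n^{-3}$, such that every $g*\phi_s$ with $g\in\mathcal D$ lies below one of them.*

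*(b) For each $j\ge0$ there are at most $\exp(C2^{j/4}n^{1/3})$ non-negative functions, each with integral at most $1+n^{-2/3}$, such that every $g\in\mathcal D$ with $\psi(g)\le2^j$ lies below one of them.*

*Proof.* (a) For $|y|>2$ we have $(g*\phi_s)(y)\le\phi_s(|y|-1)$. This envelope has mass at most $2n^{-4}$.

For $|y|\le2$ and $|x|\le1$, the exponent in $\phi_s(y-x)$ is at most $36\log n$ in size. By Taylor expansion, $g*\phi_s$ is within $n^{-4}$ of a polynomial of degree at most $C\log n$, uniformly on $[-2,2]$. These polynomials are bounded by $n$ there, so they have a uniform $n^{-4}$-net of size $(3n^5)^{C\log n}$. Raise each net element that is needed by $2n^{-4}$ and attach the envelope.

(b) The unit ball of $W^{2,2}[-1,1]$ has a uniform $\delta$-net of size $\exp(C\delta^{-1/2})$ (Birman and Solomjak, 1967). Rescale to obtain mesh $n^{-2/3}/4$, and raise each element that is needed by the mesh on $[-1,1]$. ∎

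**Lemma 4.** *For either estimator in Theorem 2, with $f\in\mathcal D$ and $n$ large, the following holds with probability at least $1-1/n$. For all $g\in\mathcal D$,*
$$\sum_i\log\frac{g*\nu}{f*\nu}(Y_i)\le-\frac n2H^2(g*\nu,f*\nu)+\zeta\lambda\psi(g),\qquad \zeta=\frac C{\log n}.$$
*In the jittered case, $Y_i$ denotes the jittered observation.*

*Proof.* Let $p=f*\nu$. Convolve a family from Lemma 3 with $\mu_\sigma$. This gives a family $\mathcal U$ of upper bounds $u$ for the functions $g*\nu$, with $\int u\le1+\delta$. For each $u$,
$$\mathbb E\prod_i\sqrt{(u/p)(Y_i)}=\Big(\int\sqrt{up}\Big)^n\le\exp\{n(\delta-H^2(u,p))/2\}.$$
If $g*\nu\le u$, then $H^2(u,p)\ge\frac12H^2(g*\nu,p)-\delta$. By Markov's inequality and a union bound, with probability at least $1-e^{-x}$ every such $g$ satisfies
$$\sum_i\log\frac{g*\nu}{p}(Y_i)\le-\frac n2H^2(g*\nu,p)+2\log|\mathcal U|+2x+2n\delta .$$

In the jittered case, use Lemma 3(a) and $x=\log n$. The remainder is at most $C\log^2n$. In the plain case, use Lemma 3(b) for all $j$, with $x=\log(2^{j+1}n)$. The remainder is at most $Cn^{1/3}\psi(g)$. Since $\psi\ge45/2$, both are at most $\zeta\lambda\psi(g)$. ∎

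### A.2 Constructing $\kappa$

Let $1\le k\le K$ and $0<\eta\le\tau$. Take $p,q\in\mathcal P$ with $|q-p|_k\ge\tau$. Write $p_\eta(x)=\eta^{-1}p(x/\eta)$, and define
$$h=q_\eta-p_\eta,\qquad A=|h|_k\ge\tau\eta^k,\qquad\kappa=h/A.$$
Then $\kappa$ is supported in $[-2\eta,2\eta]$, with $m_0(\kappa)=0$, $|\kappa|_k=1$ and $\int|x|^{k+1}|\kappa|\le C\eta/\tau$. For $v\in C_c^\infty$, Taylor's theorem gives
$$\Big\|\kappa*v-\sum_{j=1}^k\frac{(-1)^jm_j(\kappa)}{j!}v^{(j)}\Big\|_{C^2}\le C\,\frac\eta\tau\,\|v\|_{C^{k+3}}. \tag{3}$$

**Lemma 5.** *For every $\sigma$ and $n$ there is a prior $\pi$ with the following property. Let $v$ be bounded and vanish outside a bounded interval $J$. Suppose $f$ and $f+\kappa*v$ are densities, both at least $\beta>0$ on $J^+=J+[-2\eta,2\eta]$. Then*
$$\Delta_\pi(f,f+\kappa*v)\le\frac{12(1+\|v\|_\infty/\beta)}{\tau\eta^k}\sqrt{\frac n{n_{\sigma/\eta}(p,q)}}.$$

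*Proof.* Multiplying the data by $\eta$ shows that
$$\gamma:=d_{\sigma,2n}(p_\eta,q_\eta)=d_{\sigma/\eta,2n}(p,q)\le2\sqrt{2n/n_{\sigma/\eta}(p,q)}.$$
Take $\pi_0,\pi$ from Lemma 2 for $p_\eta,q_\eta,\sigma,2n$.

Let $a\ge0$ be a function, and let $b$ be a density with $z=b-p_\eta*a\ge0$. Then $\int a+\int z=1$. Given $2n$ pairs with signal density $r$, we make $n$ new pairs. The $i$th new observation is

- $Y_i$ plus an independent draw from $a/\int a$, with probability $\int a$;
- $e_{n+i}$ plus an independent draw from $z/\int z$, otherwise.

The $i$th new pure error is $e_i$. The new pairs have signal density $r*a+z$ and the same error law. The construction uses neither $r$ nor $\mu$. Taking $r=p_\eta$ and $r=q_\eta$, we find that every test on $n$ pairs satisfies
$$|\pi\mathbb E_{b+h*a,\cdot}\varphi-\pi_0\mathbb E_{b,\cdot}\varphi|\le\gamma. \tag{4}$$

Now let $M=1+\lfloor2\|v\|_\infty/(\beta A)\rfloor$ and $f_i=f+(i/M)\kappa*v$ for $0\le i\le M$. Let $a_\pm=v_\pm/(AM)$, where $v_\pm$ are the positive and negative parts of $v$. Then $0\le a_\pm\le\beta/2$.

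Fix $i<M$ and set $b=f_i-h*a_-$. On $J^+$ we have $b\ge\beta/2\ge p_\eta*a_\pm$. Off $J^+$ we have $b=f_i\ge0=p_\eta*a_\pm$. Also $\int b=1$. So (4) applies to this $b$ with both $a_-$ and $a_+$.

Since $b+h*a_-=f_i$ and $b+h*a_+=f_{i+1}$, the terms involving $\pi_0$ cancel, and $\Delta_\pi(f_i,f_{i+1})\le2\gamma$. Summing over $i$ gives $2M\gamma$, which is at most the stated bound. ∎

**Lemma 6.** *There are $f_*,g_*\in\mathcal P$ such that $|\kappa|_j\le C|g_*-f_*|_j$ for all $j\le k$, and*
$$n_\sigma(f_*,g_*)\ge c\tau^2\eta^{2k}\,n_{\sigma/\eta}(p,q).$$
*Consequently, for every $0<\eta\le\tau$,*
$$N_k(\sigma/\eta)\le C\tau^{-2}\eta^{-2k}N_k(\sigma). \tag{5}$$

*Proof.* Let $f_*$ be uniform on $[-2,2]$. Fix $v_*\in C_c^\infty(-1,1)$ with positive integral. By (3), we can scale it, depending only on $K$, so that $\|\kappa*v_*\|_\infty\le1/8$. Set $g_*=f_*+\kappa*v_*$.

The first claim is (1). Lemma 5, with $\beta=1/8$, bounds $d_{\sigma,n}(f_*,g_*)$ for every $n$, and this gives the second claim.

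Finally, $|g_*-f_*|_k\ge1/C\ge\tau$, so $n_\sigma(f_*,g_*)\le N_k(\sigma)$. Taking the supremum over $p,q$ gives (5). ∎

### A.3 Constructing indistinguishable densities

**Proposition 7.** *Let $0\le k<K$ and $N_k(\sigma)\le n\le N_{k+1}(\sigma/\tau^2)/B$. There is a prior $\pi$ with the following property. Let $f,g\in\mathcal D$, with $f>0$ on $(-1,1)$ and $|f-g|_k=0$, and let $\varepsilon'>0$. If $\tau\le\tau'$, there is $g'\in\mathcal D$ with*
$$\psi(g'-g)\le\varepsilon',\qquad f\le C'g',\qquad\Delta_\pi(f,g')\le C'\tau .$$
*The constants $\tau'$ and $C'$ depend only on $f,g,\varepsilon',K$.*

*Proof.* Let $\eta=\tau^2$. Choose $p,q\in\mathcal P$ with $|p-q|_{k+1}\ge\tau$ and $n_{\sigma/\eta}(p,q)\ge Bn/2$. Construct $\kappa$ and $\pi$ as in Section A.2, with $k+1$ in place of $k$. Lemma 6 gives
$$n_\sigma(f_*,g_*)\ge c\tau^{2+4K}Bn=c\tau^{-2}n>N_k(\sigma).$$
By the definition of $N_k$, this forces $|g_*-f_*|_k<\tau$. (For $k=0$ this is automatic.) Hence $|\kappa|_k\le C\tau<1$, and so $m_{k+1}(\kappa)=\pm1$. By (3), for a suitable sign,
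$$\big\|\kappa*(\pm(k+1)!\,v)-v^{(k+1)}\big\|_{C^2}\le C\tau\|v\|_{C^{k+4}}.$$

Next we choose $v$, independently of $\tau$. Replacing $g$ by $(1-\theta)g+\theta f$ for a small $\theta>0$, we may assume $g\ge\theta f$.

Let $\chi\in C_c^\infty(-1,1)$ take values in $[0,1]$ and equal one outside boundary layers of width $t$, with $|\chi^{(j)}|\le Ct^{-j}$ for $j\le2$. Put $u=\chi(g-f)$, so that $f+u\ge\theta f$. On these layers, the boundary conditions give
$$\|(g-f)^{(j)}\|_2\le t^{2-j}\|(g-f)''\|_2,\qquad j=0,1.$$
Therefore $u\to g-f$ in $W^{2,2}$ as $t\to0$, and in particular $|u|_k\to0$.

Cancel the moments of $u$ of orders $0,\dots,k$ by subtracting a small combination of fixed smooth functions supported in $[-\frac12,\frac12]$. Then mollify, which keeps those moments zero. We obtain $u\in C_c^\infty(-1,1)$ with $|u|_k=0$, $f+u>0$ on $(-1,1)$, and $\psi(f+u-g)$ as small as we wish. Because these moments vanish, $u=v^{(k+1)}$ for some $v\in C_c^\infty(-1,1)$.

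Set $g'=f+\kappa*(\pm(k+1)!\,v)$. Fix a compact interval $J'\subset(-1,1)$ whose interior contains the support of $v$. Both $f$ and $f+u$ are at least some $2\beta>0$ on $J'$. For small $\tau$, we have $g'\ge\beta$ on $J'$ and $g'=f$ elsewhere. So $g'\in\mathcal D$, $f\le C'g'$ and $\psi(g'-g)\le\varepsilon'$. Lemma 5 gives
$$\Delta_\pi(f,g')\le C'\tau^{-1-2K}B^{-1/2}=C'\tau .\qquad∎$$

### A.4 Proving Theorem 1

**Counting the exceptional pairs.** Here constants may also depend on $\tau$. Only boundedly many $n$ satisfy $n<B\ell_n$, and they account for $O(T)$ pairs.

For any other pair that is not well inside a phase, take the largest $k$ with $B\ell_nN_k(\sigma)\le n$. Then $k<K$ and
$$N_{k+1}(\sigma/\tau^2)/B<n<B\ell_nN_{k+1}(\sigma). \tag{6}$$
For pairs outside all phases, the same argument applies with $\ell_n$ replaced by one.

Fix $k$, write $\tau^2=2^{-r}$, and put
$$D=\log_2(B\ell_{2^T}),\qquad y_a=\min\{\log_2N_{k+1}(2^a),\,T\}.$$
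If $(2^a,2^b)$ satisfies (6) and $b\le T$, then $y_{a+r}-D<b<y_a+D$. By (5), $N_{k+1}(\sigma/\tau^2)\le BN_{k+1}(\sigma)$. So $y_{a+r}\le y_a+D$, and this interval has positive length. The number of such pairs is therefore at most
$$\sum_{a=1}^T(y_a-y_{a+r}+2D+1)\le rT+(2D+1)T.$$
Since $D=O(\log T)$, summing over $k$ proves part 1. With $\ell_n$ replaced by one, $D$ is constant, which gives the count in part 3.

**Estimating the moments.** Let $(\sigma,n)$ lie well inside $\Omega_k$. Let $\omega$ be $\phi_s$ conditioned on $[-1,1]$, so that $\|\omega-\phi_s\|_1\le4n^{-4}$. Add an independent draw from $\omega$ to each $Y_i$. The signal density becomes $f*\omega\in\mathcal P$.

By Lemma 3(a), there are candidates $f_1,\dots,f_M\in\mathcal F$, with $\log M\le C\log^2n$, such that each $f\in\mathcal F$ satisfies $\|(f-f_i)*\omega\|_1\le n^{-2}$ for some $i$. For every pair with $|(f_i-f_j)*\omega|_k\ge\tau$, run the test of Lemma 1. Let $\tilde f$ be a candidate that loses no test, or $f_1$ if there is none.

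If the truth is $f_i$, it wins all its tests except with probability $Me^{-B\ell_n/16}\le1/n$. In that case $|(\tilde f-f_i)*\omega|_k<\tau$. Replacing $f_i$ by a nearby $f$ changes probabilities by at most $1/n$. By (1),
$$|\tilde f-f|_k\le C\tau \tag{7}$$
with probability at least $1-2/n$, uniformly over $\mathcal F\times\mathcal E$.

For a single error distribution we can avoid the factor $\ell_n$. The theorem of Le Cam and Birgé states that two convex sets of densities at squared Hellinger distance at least $\delta$ admit a test, based on $n$ observations, with both errors at most $e^{-n\delta/2}$ (Le Cam, 1986, Section 16.4). Using (2), apply it to test
$$\{f\in\mathcal F:m_j(f)\le i\tau\}\quad\text{against}\quad\{f\in\mathcal F:m_j(f)\ge(i+1)\tau\}$$
for $1\le j\le k$ and integers $|i|\le1/\tau$. Choose $\tilde f\in\mathcal F$ in no rejected set, if possible. Throughout $\Omega_k$, this gives (7) except with probability $C\tau^{-1}e^{-B/8}$.

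**The upper bound on the risk.** For any $t>0$ and sufficiently small $\tau$, each set $\{g\in\mathcal F:|g-\tilde f|_k\le C\tau\}$ lies within uniform distance $t$ of a single $k$-fibre. Otherwise we could take a sequence of such sets with $\tau\to0$ and convergent centres. Compactness would give a point of the limiting fibre at distance at least $t$ from that fibre, which is absurd.

Draw the final estimate from a nearly optimal $\alpha$ for this fibre. Since $w$ is bounded and uniformly continuous, (7) gives $R\le\rho_k+\varepsilon$ for small $\tau$.

**The lower bound on the risk.** Choose $K$ with $\rho_K\le\varepsilon$. This settles $k=K$, so let $k<K$.

The function $V$ is continuous for the Hausdorff distance. We can therefore choose $g_1,\dots,g_J$ in one $k$-fibre with $V(\{g_i\})>\rho_k-\varepsilon/2$. Mix each with the same small proportion of $f_0$. They still share $k$ moments and satisfy this inequality. They are now also positive on $(-1,1)$, with $\psi(g_i)<L$.

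Apply Proposition 7 with $f=g_1$ and $g=g_i$. For small $\tau$, we obtain one prior $\pi$ and densities $g_i'\in\mathcal F$ such that
$$V(\{g_i'\})>\rho_k-\varepsilon/2,\qquad\Delta_\pi(g_1,g_i')\le C'\tau .$$

For any estimator $\tilde f$, the map $\xi\mapsto\pi\mathbb E_{g_1,\cdot}\xi(\tilde f)$ is a positive normalised functional on $C(\mathcal F)$. By the Riesz representation theorem, it is integration against a probability measure $\alpha$. Hence
$$\sup_\mu\mathbb E_{g_i',\mu}w(g_i',\tilde f)\ge\int w(g_i',a)\,d\alpha(a)-C'\tau\max w .$$
Maximising over $i$ gives $R\ge\rho_k-\varepsilon$ for small $\tau$. The $g_i$ were chosen without reference to $\mathcal E$, $\sigma$ or $n$, so the required smallness of $\tau$ is uniform in these. ∎

### A.5 Proving Theorem 2

On the event of Lemma 4, comparing the objective at $\hat f$ and at any $g'\in\mathcal D$ gives
$$\frac n2H^2(\hat f*\nu,f*\nu)+(1-\zeta)\lambda\psi(\hat f)\le\lambda\psi(g')+\sum_i\log\frac{f*\nu}{g'*\nu}(Y_i). \tag{8}$$
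Here $\zeta\to0$ as $\tau\to0$, because $n\ge B$.

First take $g'=f$. Then $\psi(\hat f)\le\psi(f)/(1-\zeta)$, and
$$H^2(\hat f*\nu,f*\nu)\le\frac{2\lambda\psi(f)}n\le\frac{2\psi(f)}{BN_k(\sigma)}.$$
In the plain case, (2) gives $|\hat f-f|_k<\tau$ for small $\tau$. In the jittered case, replacing $\phi_s$ by $\omega$ changes $H$ by at most $4n^{-2}$, so (2) and (1) apply. In both cases,
$$|\hat f-f|_k\le C\tau. \tag{9}$$

Suppose $f_j\in\mathcal F$ and $g_j\in\mathcal D$ satisfy $\limsup\psi(g_j)\le L$ and $|g_j-f_j|_k\to0$. By compactness, their joint limit points exist and lie in a common $k$-fibre. The squared $L^2$ diameter of a fibre is at most $4\rho_k$. Together with (9), this proves part 1.

For part 2, apply Proposition 7 with sample size $t=\lfloor n/\lambda\rfloor$ and $g=f^{[k]}$. Since $\mathcal E=\{\mu\}$, $\Delta_\pi$ is the total variation distance between samples of size $t$. So
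$$1-\exp\{-tH^2(f*\mu_\sigma,g'*\mu_\sigma)/2\}\le C'\tau .$$
Jittering cannot increase $H$. Hence $nH^2(f*\nu,g'*\nu)\le C'\tau\lambda$, after enlarging $C'$. Since $f\le C'g'$,
$$\mathbb E\,\frac{f*\nu}{g'*\nu}(Y_1)\le1+(1+\sqrt{C'})^2H^2(f*\nu,g'*\nu).$$
By Markov's inequality, with probability at least $1-1/n$ the sum in (8) is at most $C''\tau\lambda+\log n$, where $C''$ depends only on $C'$. Therefore
$$(1-\zeta)\psi(\hat f)\le\psi(g')+C''\tau+\frac{\log n}\lambda .$$
Choosing $\varepsilon'$ small and then $\tau$ small, we find that $\psi(\hat f)$ exceeds $\psi(f^{[k]})$ by as little as we wish.

Finally, suppose $g_j\in\mathcal D$, $|g_j-f|_k\to0$ and $\limsup\psi(g_j)\le\psi(f^{[k]})$. Every weak limit point in the Hilbert norm $\psi^{1/2}$ equals $f^{[k]}$, by uniqueness. The norms converge too, so $\psi(g_j-f^{[k]})\to0$. With (9), this proves part 2. ∎

### A.6 Proving Theorem 3

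*Part 1.* Let $\xi_j(y)$ be the $j$th power of $y$ after clipping $y$ to $[-2,2]$. This function is bounded and Lipschitz. By tightness there is $\sigma_0>0$ at which $|\mathbb E_{p,\mu}\xi_j(Y)-m_j(p)|\le\tau/4$ for all $p\in\mathcal P$, $\mu\in\mathcal E$ and $j\le K$.

Rescaling $\xi_j$ to a test gives $d_{\sigma_0,1}(p,q)\ge c\tau$ whenever $|p-q|_k\ge\tau$. So $N_k(\sigma_0)<\infty$ by Lemma 1. Now (5), with $\eta=\sigma_0/\sigma$, gives $N_k(\sigma)=O(\sigma^{2k})$.

If $\log n/\log\sigma\to\infty$, then $(\sigma,\sqrt n)$ eventually lies in $\Omega_K$, for any fixed $K$ and small $\tau$. Consistency follows from Theorem 2(1), since $\rho_K\to0$.

*Part 2.* Let $p$ be uniform on $[-2,2]$, and let $q(x)=p(x)\{1+P_{k+1}(x/2)\}$, where $P_{k+1}$ is the Legendre polynomial. Then $|q-p|_k=0$, and $|q-p|_{k+1}\ge\tau$ for small $\tau$. By symmetry, $p*\phi_\sigma\ge e^{-2/\sigma^2}\phi_\sigma$. The standard Hermite expansion gives
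$$H^2(p*\phi_\sigma,q*\phi_\sigma)\le e^{2/\sigma^2}\sum_{j>k}\frac{m_j(q-p)^2}{j!\,\sigma^{2j}}=O(\sigma^{-2k-2}).$$
By (2), $N_{k+1}(\sigma)\ge c\sigma^{2k+2}$. With part 1, the pair $(\sigma,\lfloor\sigma^a\rfloor)$ eventually lies well inside $\Omega_k$, for any $K>k$ and small $\tau$. Apply Theorem 1.

*Part 3.* Let $\chi_X$ and $\chi_Y$ be the characteristic functions of $X$ and $Y$. Minimising squared bias plus variance at each frequency bounds the risk below by
$$\frac1{2\pi}\int|\chi_X(t)|^2\,\frac{1-|\chi_Y(t)|^2}{1+(n-1)|\chi_Y(t)|^2}\,dt .$$
For $t\ne0$ we have $n|\chi_Y(t)|^2\le ne^{-\sigma^2t^2}\to0$. By dominated convergence, the bound tends to $\|f\|_2^2$. ∎
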